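# A SHORT PROOF OF THE WANG–XU THEOREMS ON THE CONTRACTION PROXIMAL POINT ALGORITHM WITH TWO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximal monotone operators in a real Hilbert space with a common zero. Wang and Xu proved that the alternating contraction proximal point algorithm converges strongly under either of two relative accuracy criteria, provided the anchor weights tend to zero and have infinite sum, and the resolvent indices and weights stay away from zero. Both theorems are obtained here from one short argument. It requires no preliminary proof that the iterates are bounded and no division into cases.

*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 65J15.

*Key words and phrases.* Maximal monotone operator, proximal point algorithm, alternating resolvents, relative error, strong convergence.

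## 1. Introduction

Alternating projections onto two closed subspaces of a real Hilbert space $H$ converge in norm, by a classical theorem of von Neumann. For two intersecting closed convex sets, Bregman [5] obtained weak convergence, and Hundal [10] showed that norm convergence can fail. A projection is the resolvent of a normal cone, so these results belong to the study of the problem

$$\text{find}\quad x^*\in S:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$

where $A$ and $B$ are maximal monotone operators in $H$. We assume throughout that $S\neq\emptyset$.

For one operator, the basic method is the proximal point algorithm $x_{n+1}=J^A_{\beta_n}(x_n+e_n)$, where $J^A_\beta=(I+\beta A)^{-1}$ and $e_n$ is an error. Rockafellar [13] considered, among other criteria, the relative bound $\|e_n\|\le\eta_n\|x_{n+1}-x_n\|$ with $\sum\eta_n<\infty$. Han and He [8] relaxed the last requirement to $\sum\eta_n^2<\infty$. Even without errors the convergence may be only weak [7]. The contraction proximal point algorithm remedies this by moving each iterate slightly towards a fixed anchor $u$. See Wang and Cui [17] for one operator, Tian and Wang [16] for square-summable relative errors, and Boikanyo and Moroşanu [4] for two operators.

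Wang and Xu [18] combined two operators with relative errors. Given $u,x_0\in H$, their algorithm is

$$x_{2n+1}=\alpha_nu+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}(x_{2n}+e_n),\quad n\ge0, \tag{1.2}$$

$$x_{2n}=\lambda_nu+\rho_nx_{2n-1}+\sigma_nJ^B_{\mu_n}(x_{2n-1}+e_n'),\quad n\ge1. \tag{1.3}$$

The three weights in each line lie in $(0,1)$ and add up to $1$, and the errors satisfy

$$\|e_n\|\le\eta_n\|J^A_{\beta_n}(x_{2n}+e_n)-x_{2n}\|,\qquad \|e_n'\|\le\eta_n'\|J^B_{\mu_n}(x_{2n-1}+e_n')-x_{2n-1}\| \tag{1.4}$$

with $\eta_n,\eta_n'\ge0$. They assume that

(i) $(\beta_n)$, $(\mu_n)$, $(\gamma_n)$ and $(\sigma_n)$ have positive lower bounds;

(ii) $\alpha_n\to0$ and $\lambda_n\to0$;

(iii) $\sum\alpha_n=\infty$ or $\sum\lambda_n=\infty$.

Their Theorems 3.2 and 3.3 assert that $(x_n)$ converges strongly to the point of $S$ nearest to $u$, under the respective criteria

(iv) $\sum\eta_n^2<\infty$ and $\sum(\eta_n')^2<\infty$;

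(iv)′ $\eta_n^2/\alpha_n\to0$ and $(\eta_n')^2/\lambda_n\to0$.

For each criterion, the proof in [18] first bounds the iterates by means of a separate lemma. It then treats two cases, one by Xu's lemma [19] and the other by Maingé's lemma [11]. In related work the case analysis is often placed inside a lemma on real sequences [1, 9, 14]; see also [2, Lemma 3.1], which uses a level-crossing argument. Quoting such a lemma would shorten the text of [18], but the analysis would remain in the proof of the lemma, and the two boundedness arguments would still precede it.

The purpose of this paper is to prove both theorems without either of these stages. Let $z$ be the point of $S$ nearest to $u$. The effect of the anchor is usually estimated by $2\langle u-z,x_{k+1}-z\rangle$. We use instead

$$\|u-z\|^2-\|u-x_{k+1}\|^2 .$$

This quantity is bounded above whatever the iterates do, and it is positive only when $x_{k+1}$ lies in a fixed ball that misses $S$. One application of weak compactness in that ball reduces the problem to a linear recursive inequality, valid for all large $k$ under either criterion.

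Several ingredients are known. Lemma 3.1 is the estimate of [8, 16] with different constants, and the last lines of the main proof are the usual argument for Xu's lemma [19]. Weak lower semicontinuity of the distance to the anchor is a familiar tool for hybrid projection methods [3, 15]. Inequality (3.3) is a form of a device that we recall from the literature on split feasibility problems, although we cannot name its first occurrence: the residual, divided by the anchor weight, is kept in the forcing term of Xu's lemma. A related quantitative statement, on approximate common zeros in a ball, is given by Dinis and Pinto [6, Lemma 2.23]. Our contribution is the way these ideas are combined through the anchor term above. None of the results just mentioned is assumed in the proof.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_C$ for the nearest point projection onto a nonempty closed convex set $C$. Bounded sequences in $H$ have weakly convergent subsequences, and closed balls are weakly closed.

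An operator $A$ in $H$ is monotone if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in Ay$ and $v'\in Ay'$. It is maximal monotone if, in addition, it has no proper monotone extension. In that case $J^A_r=(I+rA)^{-1}$ is single-valued and defined on all of $H$ for every $r>0$ [12]. By definition, $y=J^A_rx$ means that $(x-y)/r\in Ay$.

Two standard facts will be used.

**Lemma 2.1.** *Let $A$ be maximal monotone. Then $A^{-1}(0)$ is closed and convex. If $v_k\in Ay_k$, $v_k\to0$ and $y_k\rightharpoonup p$, then $0\in Ap$.*

*Proof.* By maximality, $0\in Ap$ if and only if $\langle v,y-p\rangle\ge0$ whenever $v\in Ay$. These inequalities define a closed convex set of points $p$. For the second assertion, pass to the limit in $\langle v-v_k,y-y_k\rangle\ge0$. □

**Lemma 2.2.** *If $x=\sum_i t_iv_i$ is a finite convex combination in $H$ and $z\in H$, then*

$$\|x-z\|^2=\sum_i t_i\big(\|v_i-z\|^2-\|v_i-x\|^2\big).$$

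*Proof.* The function $v\mapsto\|v-z\|^2-\|v-x\|^2$ is affine, and its value at $x$ is $\|x-z\|^2$. □

## 3. The algorithm and its strong convergence

We first estimate a single inexact resolvent step.

**Lemma 3.1** (cf. [8, 16])**.** *Let $A$ be maximal monotone, $0\in Az$, $r>0$ and $y=J^A_r(x+w)$. If $\|w\|\le\theta\|x-y\|$ with $0\le\theta\le1/8$, then*

$$\|y-z\|^2\le(1+2\theta^2)\|x-z\|^2-\tfrac14\|x-y\|^2.$$

*Proof.* Put $t=\|x-y\|$. Monotonicity gives $\langle x+w-y,y-z\rangle\ge0$, so

$$\begin{aligned}
\|y-z\|^2-\|x-z\|^2+t^2&=2\langle y-x,y-z\rangle\le2\langle w,y-z\rangle\\
&\le2\theta t\,(\|x-z\|+t)\le2\theta^2\|x-z\|^2+\tfrac12t^2+\tfrac14t^2.\qquad\square
\end{aligned}$$

Steps (1.2) and (1.3) have the same form, so we write them with a single index. Set $A_k=A$ for even $k$ and $A_k=B$ for odd $k$.

**Theorem 3.2.** *Let $A$ and $B$ be maximal monotone with $S\ne\emptyset$, let $u,x_0\in H$, and let*

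$$y_k=J^{A_k}_{r_k}(x_k+w_k),\qquad x_{k+1}=a_ku+b_kx_k+c_ky_k,\qquad k\ge0, \tag{3.1}$$

*where $a_k,b_k,c_k\ge0$ and $a_k+b_k+c_k=1$. Assume that*

(a) *$r_k\ge r>0$ and $c_k\ge c>0$;*

(b) *$a_k\to0$ and $\sum a_k=\infty$;*

(c) *$\|w_k\|\le\theta_k\|x_k-y_k\|$ and $2\theta_k^2\le a_k/2+\xi_k$, where $\theta_k,\xi_k\ge0$ and $\sum\xi_k<\infty$.*

*Then $x_k\to P_Su$.*

*Proof.* Put $z=P_Su$ and

$$h_k=\|u-z\|^2-\|u-x_{k+1}\|^2,\qquad D_k=\|x_k-y_k\|^2+\|y_k-x_{k+1}\|^2 .$$

By (b) and (c), $\theta_k\to0$ and

$$(1-a_k)(1+2\theta_k^2)\le(1-a_k)\Big(1+\frac{a_k}2+\xi_k\Big)\le\Big(1-\frac{a_k}2\Big)(1+\xi_k)=:q_k.$$

Lemmas 2.2 and 3.1 therefore give, for all large $k$,

$$\begin{aligned}
\|x_{k+1}-z\|^2&\le a_kh_k+b_k\|x_k-z\|^2+c_k\big(\|y_k-z\|^2-\|y_k-x_{k+1}\|^2\big)\\
&\le a_kh_k+q_k\|x_k-z\|^2-\frac c4D_k.
\end{aligned} \tag{3.2}$$

Fix $\varepsilon\in(0,c/12]$. We claim that

$$a_kh_k\le\varepsilon\,(a_k+D_{k-1}+D_k)\quad\text{for all large }k. \tag{3.3}$$

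Suppose that the inequality fails along a subsequence, whose indices we may take to be of one parity. Along it, $h_k>\varepsilon$ and $\varepsilon(D_{k-1}+D_k)\le a_kh_k\le a_k\|u-z\|^2$. Thus

$$\|u-x_{k+1}\|^2<\|u-z\|^2-\varepsilon\qquad\text{and}\qquad D_{k-1}+D_k\to0.$$

By the first relation, we may pass to a further subsequence along which $x_{k+1}\rightharpoonup p$ with $\|u-p\|<\|u-z\|$. By the second, the distances between consecutive members of the list $x_{k-1},y_{k-1},x_k,y_k,x_{k+1}$ tend to zero. Hence, for both $j=k-1$ and $j=k$, conditions (a) and (c) give

$$y_j\rightharpoonup p\qquad\text{and}\qquad A_jy_j\ni\frac{x_j+w_j-y_j}{r_j}\to0.$$

One of $A_{k-1}$, $A_k$ is always $A$ and the other is always $B$, so $p\in S$ by Lemma 2.1. But $p$ is closer to $u$ than $z=P_Su$ is. This contradiction proves (3.3).

Now set $V_k=\|x_k-z\|^2+\frac c6D_{k-1}$. Inserting (3.3) in (3.2) and using $\varepsilon\le c/12$ and $q_k\ge1/2$, we obtain, for all large $k$,

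$$V_{k+1}\le q_k\|x_k-z\|^2+\frac c{12}D_{k-1}+\varepsilon a_k\le q_kV_k+\varepsilon a_k.$$

The products $\pi_k=\prod_{j<k}(1+\xi_j)$ lie between $1$ and $\exp\sum_j\xi_j<\infty$. Division by $\pi_{k+1}$ yields

$$\frac{V_{k+1}}{\pi_{k+1}}-2\varepsilon\le\Big(1-\frac{a_k}2\Big)\Big(\frac{V_k}{\pi_k}-2\varepsilon\Big)\quad\text{for all large }k.$$

By (b), $\prod_{k\ge N}(1-a_k/2)=0$ for every $N$, so iteration gives $\limsup_k V_k/\pi_k\le2\varepsilon$. Since $\varepsilon$ is arbitrarily small and $(\pi_k)$ is bounded, $V_k\to0$. Hence $x_k\to z$. □

Both accuracy criteria of Wang and Xu are instances of condition (c).

**Theorem 3.3** ([18, Theorems 3.2 and 3.3])**.** *Let $A$ and $B$ be maximal monotone with $S\neq\emptyset$, and let $(x_n)$ be generated by (1.2)–(1.3) with errors satisfying (1.4). Assume (i)–(iii) and either (iv) or (iv)′. Then $x_n\to P_Su$.*

*Proof.* The algorithm is (3.1) with

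$$(a_k,b_k,c_k,r_k,w_k,\theta_k)=\begin{cases}(\alpha_n,\delta_n,\gamma_n,\beta_n,e_n,\eta_n),&k=2n,\\(\lambda_n,\rho_n,\sigma_n,\mu_n,e_n',\eta_n'),&k=2n-1.\end{cases}$$

Conditions (i)–(iii) give (a) and (b). Take $\xi_k=\max\{0,\,2\theta_k^2-a_k/2\}$. Under (iv) we have $\sum\xi_k\le2\sum\theta_k^2<\infty$, and under (iv)′ we have $\xi_k=0$ for all large $k$. So (c) holds and Theorem 3.2 applies. □

**Remark 3.4.** The summability of $(\xi_k)$ can be checked separately on even and odd indices. Theorem 3.3 therefore remains true if one of $(\eta_n)$, $(\eta_n')$ satisfies its half of (iv) and the other satisfies its half of (iv)′.
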